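# Nine Lives: Winning Unknown Multi-Stage Games with Few Resets under Imperfect Monitoring

Claude

*Autonomous unpublished manuscript*

**Keywords:** *Learning in Games; Stochastic Games; Imperfect Monitoring*

**Abstract.** An agent plays an unknown stochastic game against a hostile opponent whose actions it cannot see. Mistakes may be irreversible, and the only remedy is to reset the game and begin a new life. We show that the agent can meet a long-run goal with probability one, using only a polynomial factor more lives than an agent who knows the game and sees the opponent. This holds for every Borel goal that ignores finite prefixes and is closed under interleaving. Examples are average payoff targets, vector payoff targets, parity and Streett conditions, and all their conjunctions. No genericity, time horizon or connectivity is assumed. Without closure under interleaving, the factor can be exponential.

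## 1 Introduction

How much can an agent secure in a hostile environment that it does not know? For repeated games, Baños [4] and Megiddo [16] showed that observing its own payoffs is enough to obtain the safety level, and Auer et al. [3] made this efficient. For games with several states, R-max [5] obtains the safety level over a given horizon, provided that the opponent's actions are observed.

Kuminov and Tennenholtz [11] removed that proviso for generic games with deterministic transitions. They began with the long-run safety level as their target and met two obstacles. First, an untried action may trap the agent forever, so a *reset* action is needed. Second, even with resets, reaching the long-run level may take exponential time. They therefore fixed a horizon and reset the game periodically. This leaves a basic question unanswered. Learning may have to be slow, but must it be dangerous? *How many irreversible mistakes does ignorance force on the agent?*

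Later work improved the fixed-horizon result considerably. Tian et al. [19] handle arbitrary stochastic games, and Liu et al. [13] obtain regret $\tilde O(H^{3/2}S\sqrt{AK})$ over $K$ episodes of length $H$, with $S$ states and $A$ actions. These bounds do not settle our question, since the horizon needed to approximate the long-run value can be doubly exponential in $S$, even with deterministic transitions [9]. Bounds independent of the horizon are known when there is no opponent [21]. Results for the long-run average, under perfect [20] or imperfect [6] monitoring, make connectivity assumptions that exclude traps. For reachability goals, Asadi et al. [2] treat turn-based games in which both players learn, with bounds that depend on a distance to the target. Our criterion is closest to that of Esparza et al. [7], who restart an unknown Markov chain until it produces a good infinite run. Their model has no opponent and no actions besides restarting.

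We answer the question for a large family of goals at once. Suppose an informed agent can guarantee the goal with probability $v>0$, so that it needs $1/v$ lives on average. Our agent knows only that the game belongs to a finite class $\mathcal H$, and it never sees the opponent's actions. It meets the goal almost surely, and its expected number of lives is

$$O\big(SA\log (2|\mathcal H|)\big)\cdot\frac1v .$$

When $\mathcal H$ is the class of all games with a given description length, the factor is polynomial. Trying the candidates one by one would give an exponential factor. The theorem requires only that the goal be Borel, ignore finite prefixes, and be closed under interleaving. It implies that polynomially many resets secure, up to $\epsilon$, the reset-free long-run value of every multi-stage game, generic or not. Among goals that depend on which signals recur, closure under interleaving is exactly what keeps conjunctions learnable. All our bounds count resets. We do not bound rounds or computation.

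The proof borrows several ideas. Lemma 1 adapts the interleaving argument behind the half-positionality theorems of Kopczyński [10] and Gimbert and Kelmendi [8] to games with simultaneous moves. We also use Martin's determinacy theorem [15, 14], Sinkhorn's matrix scaling [18], and weighted voting [12]. Letting candidate models bet on outcomes appears in Appel and Kosoy [1], and mixing candidates with state-dependent weights appears in [13]. Our contribution is to merge all the candidates into one known game that the agent can win, and to play it so that every lost life counts against them, however long it lasted.

## 2 The setting

Fix $S$ states, including an initial state $start$, and $A$ actions for the agent. Fix also a finite set $C$ of *signals*. A signal may be a payoff, a vector of payoffs, or a label.

**Definition 1.** *A game $M$ gives the opponent a finite nonempty set of actions in each state. For each state $s$ and each pair of actions $a,b$, it specifies a distribution $P^M(\cdot\mid s,a,b)$ on pairs $(c,s')$ of a signal and a next state.*

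The players move simultaneously. The agent knows a finite class $\mathcal H$ containing the true game $M^*$. It observes the states, the signals and its own actions. The opponent knows $M^*$, the agent's policy and the whole past. For instance, $\mathcal H$ may consist of all deterministic games with $B$ opponent actions, in which case $\ln|\mathcal H|=SAB\ln(S|C|)$.

Between rounds the agent may *reset* the game to $start$. Resets divide the play into *lives*.

A *goal* is a Borel set $W\subseteq C^{\mathbb N}$, known to the agent. An *informed* agent knows the game and observes the opponent's past actions. We write

$$\mathrm{val}(M)=\sup\inf\ \Pr[\text{the signal sequence is in }W],$$

where the supremum is over reset-free policies of an informed agent and the infimum is over policies of the opponent.

A life *succeeds* if it never ends and its signal sequence is in $W$. Let $L$ be the index of the successful life, with $L=\infty$ if there is none. A finite value of $E[L]$ thus means that, almost surely, the agent resets finitely often and meets the goal.

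For any policy and any $\epsilon>0$, the opponent can hold the conditional success probability of each life below $\mathrm{val}(M^*)+\epsilon$. Hence even an informed agent has worst-case $E[L]\ge1/\mathrm{val}(M^*)$. We define the *price of ignorance* as

$$\mathrm{Price}(\mathcal H,W)=\inf_{\text{policy}}\ \max_{M^*\in\mathcal H:\ \mathrm{val}(M^*)>0}\ \sup_{\text{opponent}}\ \mathrm{val}(M^*)\,E[L].$$

### 2.1 Arbitrary goals

One might hope that the price is polynomial in $S$, $A$ and $\ln|\mathcal H|$ for every goal. This fails for very simple goals.

Let $n$ be a multiple of 4, and call $\pm1,\dots,\pm n$ *literals*. An *assignment* is a set containing exactly one of $i,-i$ for each $i$. The signals are the literals and a blank. Consider two goals, $W_1\subseteq W_2$:

- $W_1$: there is no $i$ for which both $i$ and $-i$ occur infinitely often.
- $W_2$: either the signals are eventually blank, or some literal occurs infinitely often and its negation does not. This is a Rabin condition with $2n+1$ pairs.

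**Proposition 1.** *There is a class of $2^n$ deterministic games, with 4 states, $2n$ agent actions and $O(n^4)$ opponent actions, whose price is $2^{\Omega(n)}$ for both $W_1$ and $W_2$.*

*Proof.* There is one game $M_y$ for each assignment $y$. The agent's actions are the literals. At $start$ the opponent has two kinds of moves.

- It may *watch* a literal $\ell$. The state does not change. The signal is $\ell$ if the agent played $\ell$, and blank otherwise.
- It may *strike* with a set $Q$ of four literals that meets $y$. The signal is blank. If the agent's action is in $Q$, the game moves to a sink that emits blanks. Otherwise it enters a two-state cycle that emits $1,-1,1,-1,\dots$

Playing uniformly on $y$ guarantees $W_1$ with probability at least $1/n$.

Now fix a policy of the agent and put $\gamma=e^{-n/8}$. The opponent maintains an assignment $g$, initially $\{1,\dots,n\}$. Before each round at $start$, let $q$ be the conditional probability, given the agent's observations, that it plays outside $g$.

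If $q>\gamma$, the opponent watches a uniformly random literal $\ell\notin g$. If $\ell$ is emitted, it replaces $-\ell$ in $g$. If $q\le\gamma$, the opponent splits the $n$ literals outside $g$ into quadruples that each meet $y$, and strikes with a uniformly random one. Such a split exists whenever $|y\setminus g|\ge n/4$. Otherwise the opponent plays arbitrarily.

A strike of this kind leads to the sink with probability $4/n$ if the agent plays outside $g$, and never otherwise. This law does not depend on $y$. Consider the idealized process in which every strike has this law. In it, an infinite life without a strike almost surely emits infinitely many literals, since each round emits one with probability at least $\gamma/n$. The emitted signs of each variable alternate, so such a life violates $W_2$. Each life therefore succeeds with probability at most $\gamma$.

Draw $y$ uniformly, independently of the idealized process. By Hoeffding's inequality, $|y\setminus g|<n/4$ at any given strike with probability at most $e^{-n/8}$. The real and idealized processes can be coupled to agree until this happens, and each life has at most one strike. So for every $N$, some $y$ has $\Pr[L\le N]\le2Ne^{-n/8}$. Taking $N=\lfloor e^{n/8}/4\rfloor$ shows that the price is at least $N/(2n)$. □

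The cause of this cost is imperfect monitoring. An agent who saw the quadruples could play, in each life, uniformly on an assignment that meets all those seen so far. It would need only $O(n^4)$ lives on average.

### 2.2 Convex goals

In the example, the agent cannot hedge between the candidates, because a blend of winning behaviors loses. We exclude this phenomenon. The term *convex* follows [10].

**Definition 2.** *A goal $W$ is convex if it has the following two properties.*

- *It ignores prefixes: for every signal $c$ and sequence $\xi$, we have $c\xi\in W$ if and only if $\xi\in W$.*
- *It is closed under interleaving: if $\mathbb N$ is partitioned into two infinite sets, and the subsequences of $\xi$ along both are in $W$, then $\xi\in W$.*

The following goals are convex:

1. The lower limit of the average payoff is at least $z$.
2. The average of vector payoffs approaches a given closed convex set.
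3. A Streett condition: for given sets $E_i,F_i\subseteq C$, if $E_i$ is visited infinitely often then so is $F_i$. Büchi, co-Büchi and parity conditions are special cases.
4. Any countable intersection of convex goals.

For the first two, the running average of an interleaving is a convex combination of the two running averages. For the third, a signal recurs in an interleaving exactly when it recurs in one of its parts.

## 3 The algorithm

Each life is organized as follows.

- The agent holds weights on the candidate games. From them it builds one known *menu game*, in which the goal is no harder to meet than in the hardest candidate.
- The menu game supplies a potential $D\in[0,1]$ that depends only on the agent's observations. If $D$ stays positive forever, the goal is met.
- In every round, candidates of total weight at least $1/S$ each recommend a mixed action that, according to them, keeps $D$ from falling in expectation.
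- The agent plays a balanced combination of these recommendations, and the candidates bet on the change in $D$.
- The agent resets when $D$ reaches zero or the recommending candidates have lost too much. In both cases it can reduce the total weight.

We use the following notation.

**One-round values.** For a real function $g$ of a signal and a state, let

$$\Phi^M_s(g)=\max_{\pi}\min_b\sum_a\pi(a)\sum_{c,s'}P^M(c,s'\mid s,a,b)\,g(c,s'),$$

where $\pi$ ranges over the agent's mixed actions.

**Menu games.** A menu game $\Gamma$ specifies, for each state $s$, a nonempty family $\mathcal J_s$ of nonempty subsets of $\mathcal H$, called *menus*. In state $s$ the opponent announces a menu $J\in\mathcal J_s$. The agent then announces a game $M\in J$, and one round of $M$ is played from $s$. All past moves are observed.

For a Borel set $K\subseteq C^{\mathbb N}$, let $d(s,K)$ be the sup-inf probability that the signal sequence lies in $K$ when $\Gamma$ starts from $s$. For a finite word $h$, put $K_h=\{\xi:h\xi\in K\}$. The opponent can answer any policy almost optimally after the first round, so

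$$d(s,K)\le\min_{J\in\mathcal J_s}\max_{M\in J}\Phi^M_s(g),\qquad\text{where } g(c,s')=d(s',K_c).\tag{1}$$

Given a probability vector $\mu$ on a set of candidates, $\Gamma(\mu)$ is the menu game whose menus, in every state, are the sets $J$ of candidates with $\mu(J)>1-1/S$.

**Balancing.** Let $\nu$ be a probability vector on a finite set $G$, and let $\pi_M$ be a mixed action for each $M\in G$. The sub-routine Balance$(\nu,\pi)$ returns a mixed action $x$ and *stakes* $\beta_M(a)\in[0,1]$ such that, for some numbers $\lambda_M\ge0$,

$$x(a)\beta_M(a)=\lambda_M\pi_M(a)\quad\text{for all }M,a,\tag{2}$$

$$\sum_{M\in G}\nu_M\beta_M(a)=\frac1A\quad\text{for all }a.\tag{3}$$

Finally, let $\phi(y)=(y+y^2)/16$. Lemmas 2 and 3 show that every step below is well defined.

```
Procedure Learn(W, θ, N)
  The candidates are the games M in H with val(M) > θ
  If there are none, return
  w_M := 1 for every candidate M
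  Repeat N times                                  // one life
    μ_M := w_M / (sum of all weights); e_M := 1
    Let d be the value function of Γ(μ)
    Choose a closed K ⊆ W with d(start, K) > θ
    s := start
    Loop                                          // one round
      D := d(s, K);  g(c, s') := d(s', K_c)
      G := {M : Φ^M_s(g) ≥ D}                     // the supporters
      For M in G, let π_M attain the maximum in Φ^M_s(g)
      m := sum of μ_M e_M over M in G
      If D = 0 or m < 1/(4S), exit the loop
      (x, β) := Balance(ν, π), where ν_M = μ_M e_M / m
      Play a drawn from x, and observe (c, s')
      Y := φ(g(c, s')) − φ(D)
      For M in G: e_M := e_M · (1 + β_M(a) Y / (4Sm))
      s := s';  K := K_c
    End loop
    w_M := w_M · sqrt(e_M) for every candidate M
    Reset
  End repeat
End procedure

Main algorithm
  For i = 1, 2, ...
    Learn(W, 2^(−i), N_i), where N_i = ⌈128 · 2^i · S A ln(4|H|)⌉
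```

We call $e_M$ the *score* of $M$. Scores stay positive, since $|Y|\le1/8$ and $4Sm\ge1$ whenever a round is played.

## 4 The analysis

Our main result is the following.

**Theorem 1.** *Let $W$ be a convex goal and let $M^*\in\mathcal H$. Against every opponent:*

*(a) Every life of Learn that never ends is successful.*

*(b) If $\mathrm{val}(M^*)>\theta>0$, the probability that all $N$ lives of Learn$(W,\theta,N)$ end is at most*

$$|\mathcal H|\exp\left(-\frac{N\theta}{128\,SA}\right).$$

*(c) If $\mathrm{val}(M^*)>0$, the main algorithm meets the goal almost surely, and*

$$E[L]\le\frac{800\,SA\ln(4|\mathcal H|)}{\mathrm{val}(M^*)}.$$

*In particular, $\mathrm{Price}(\mathcal H,W)\le800\,SA\ln(4|\mathcal H|)$.*

We use one deep result. It is due to Martin [15], with the extension to random transitions by Maitra and Sudderth [14].

**Fact.** *In a two-player zero-sum stochastic game with finitely many states and actions and perfect monitoring, the sup-inf probability of a Borel set of plays is the supremum of the sup-inf probabilities of its closed subsets.*

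This form is read off from their proof as follows. For any positive $y$ below the value, the proof yields a $[0,1]$-valued function of the history that starts at $y$. The maximizer can make this function a submartingale, and its lower limit is zero on every play outside the set. The plays on which it stays at least $\epsilon$ form a closed subset, which is guaranteed with probability at least $y-\epsilon$.

A menu game is such a stochastic game, with three stages per round. The signal sequences of a closed set of plays form a closed set, by compactness. Hence

$$d(s,W)=\sup\{d(s,K):K\subseteq W,\ K\text{ closed}\}.\tag{4}$$

We will also use two properties of a closed set $K\subseteq W$. Since $W$ ignores prefixes, $K_h\subseteq W$ for every word $h$. Since $K$ is closed, every sequence outside $K$ has a prefix $h$ with $K_h=\emptyset$.

The first lemma says that the opponent gains nothing by varying its menus. It is the only place where closure under interleaving is used.

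**Lemma 1 (One menu per state).** *For every menu game $\Gamma$, one can keep a single menu in each state so that the resulting game $\Gamma'$ satisfies $d'(t,W)\le d(t,W)$ for all states $t$.*

To prove this, we divide the menus at one state into two groups. The agent treats the play as two interleaved plays, one for each group, and needs to win only those that go on forever.

*Proof.* Suppose a state $s$ has at least two menus. Partition $\mathcal J_s$ into nonempty families $\mathcal J^1,\mathcal J^2$. Let $\Gamma^i$ be the game in which only $\mathcal J^i$ is allowed at $s$, let $d^i$ be its value function, and put $v^i(t)=d^i(t,W)$. Number the families so that $v^1(s)\le v^2(s)$, and choose $\rho\in[0,1]$ with $\rho v^2(s)=v^1(s)$. We show that $d(t,W)\ge v^1(t)$ for every $t$. The lemma then follows by induction on the total number of menus.

Fix $t$ and $\epsilon>0$. By (4), there are closed sets $K^1,K^2\subseteq W$ with

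$$d^1(t,K^1)\ge v^1(t)-\epsilon,\qquad d^2(s,K^2)\ge v^2(s)-\epsilon.$$

Playing $\Gamma$ from $t$, the agent keeps two accounts. Account $i$ consists of a state $t^i$ and a word $h^i$. Initially $t^1=t$, $t^2=s$, and both words are empty.

A round played in $s$ is assigned to account $i$ if the announced menu is in $\mathcal J^i$. Any other round is assigned to the account whose state is the current state. The assigned account appends the new signal to its word and moves to the new state. Thus the assigned account always stands at the current state, and the other account stands at $s$.

Put

$$D^i=d^i(t^i,K^i_{h^i}),\qquad Z=D^1+\rho D^2-v^1(s).$$

In a round assigned to account $i$, the announced menu is legal in $\Gamma^i$. By (1), the agent can choose a game from it and a mixed action so that $D^i$ does not decrease in expectation. The other account is unchanged. Under this policy $Z$ is a bounded submartingale, with initial value at least $v^1(t)-2\epsilon$. It therefore converges almost surely to a limit $Z_\infty$ with $E[Z_\infty]\ge v^1(t)-2\epsilon$.

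Since $K^i_{h^i}\subseteq W$, we have $D^i\le v^i(t^i)$. At the beginning of a round assigned to account 1, this gives $\rho D^2\le v^1(s)$, so $Z\le D^1$. At the beginning of a round assigned to account 2, it gives $D^1\le v^1(s)$, so $Z\le D^2$. In particular, $Z_\infty\le1$.

Suppose the signal sequence is not in $W$. Then some account $i$ receives an infinite sequence that is not in $W$. This follows from closure under interleaving if both accounts receive infinitely many rounds, and from prefix independence otherwise. That sequence is outside $K^i$, so $D^i$ is eventually zero. Hence $Z\le0$ infinitely often, and $Z_\infty\le0$.

We conclude that $\Pr[W]\ge E[Z_\infty]\ge v^1(t)-2\epsilon$ against every opponent. □

The next two lemmas justify the choices made in Learn.

**Lemma 2 (Consensus).** *At the beginning of each life there is a closed $K\subseteq W$ with $d(start,K)>\theta$. In every pass through the loop, $\mu(G)\ge1/S$.*

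*Proof.* Apply Lemma 1 to $\Gamma(\mu)$. Each of the $S$ remaining menus omits weight less than $1/S$, so some candidate $M$ belongs to all of them. The agent can announce $M$ in every round of the reduced game. Hence $d(start,W)\ge\mathrm{val}(M)>\theta$, and (4) supplies $K$.

If $\mu(G)<1/S$, the complement of $G$ is a menu. Every $M$ in it has $\Phi^M_s(g)<D$, which contradicts (1). □

**Lemma 3 (Balanced stakes).** *For all $\nu$ and $\pi$, conditions (2) and (3) have a solution.*

Condition (2) makes each candidate's bet a test of its own recommendation, although the agent plays $x$. Condition (3) makes the total stake independent of the action drawn. The stakes remain bounded however small the recommended probabilities are.

*Proof.* First suppose that all $\pi_M(a)$ are positive. For $y\in\mathbb R^A$, let

$$F(y)=\sum_M\nu_M\ln\Big(\sum_a\pi_M(a)e^{y_a}\Big)-\frac1A\sum_ay_a.$$

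Adding a constant to all coordinates does not change $F$. On the hyperplane $\sum_ay_a=0$, we have $F(y)\ge\max_ay_a+\ln\min_{M,a}\pi_M(a)$. So $F$ has a global minimizer $y$. Set

$$\beta_M(a)=\frac{\pi_M(a)e^{y_a}}{\sum_{a'}\pi_M(a')e^{y_{a'}}},\qquad x(a)=\frac{e^{-y_a}}{\sum_{a'}e^{-y_{a'}}}.$$

Then (2) holds with $\lambda_M=\sum_ax(a)\beta_M(a)\in[0,1]$, and (3) is the equation $\nabla F(y)=0$.

In general, approximate the $\pi_M$ by positive mixed actions. The solutions $(x,\beta,\lambda)$ lie in a compact set, and every limit point satisfies (2) and (3). □

It remains to follow the weights. The true game is unlikely to lose much weight, while the total weight falls at every reset.

**Lemma 4 (The true game keeps its weight).** *Suppose $M^*$ is a candidate. Conditionally on the history before a life,*

$$E\big[e_{M^*}^{-1/2}\,\mathbf 1\{\text{the life ends}\}\big]\le1,$$

*where the score is evaluated at the end of the life.*

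*Proof.* Consider a round with $M^*\in G$, and condition on the past and on the opponent's action in this round. Put $X=g(c,s')-D$ and $\sigma=\beta_{M^*}(a)/(4Sm)\in[0,1]$. By (2) and the choice of $\pi_{M^*}$,

$$E[\sigma X]=\frac{\lambda_{M^*}}{4Sm}\sum_a\pi_{M^*}(a)\sum_{c,s'}P^{M^*}(c,s'\mid s,a,b)\,\big(g(c,s')-D\big)\ge0.$$

We have $Y=\phi'(D)X+X^2/16$, with $|Y|\le3|X|/16$ and $|Y|\le1/8$. Therefore

$$\frac Y{1+Y}=Y-\frac{Y^2}{1+Y}\ge\phi'(D)X+\Big(\frac1{16}-\frac87\cdot\frac9{256}\Big)X^2\ge\phi'(D)X.$$

By convexity of the reciprocal,

$$\frac1{1+\sigma Y}\le1-\sigma+\frac\sigma{1+Y}=1-\sigma\frac{Y}{1+Y}\le1-\phi'(D)\,\sigma X.$$

Since $\phi'(D)>0$, the right side has expectation at most 1. In rounds with $M^*\notin G$, the score of $M^*$ is unchanged.

Thus $1/e_{M^*}$ is a positive supermartingale starting at 1, and by Jensen's inequality so is its square root. Optional stopping and Fatou's lemma give the claim. □

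**Lemma 5 (Every reset makes progress).** *Whenever a life ends, the total weight is multiplied by at most $1-\theta/(128SA)$.*

This holds on every path, whatever the length of the life. The reason is that the changes in the total score telescope.

*Proof.* Let $R=\sum_M\mu_Me_M$, and let $D_0>\theta$ be the potential at the beginning of the life. By (3), each round changes $R$ by

$$\frac Y{4Sm}\sum_{M\in G}\mu_Me_M\beta_M(a)=\frac Y{4SA}.$$

Hence, in every pass through the loop,

$$R=1+\frac{\phi(D)-\phi(D_0)}{4SA}.\tag{5}$$

When the life ends, the total weight is multiplied by

$$\sum_M\mu_M\sqrt{e_M}=\frac{1+R}2-\frac12\sum_M\mu_M\big(1-\sqrt{e_M}\big)^2.\tag{6}$$

If $D=0$, then (5) gives $R\le1-\theta/(64SA)$, and the claim follows from (6).

Otherwise $m<1/(4S)$, whereas $\mu(G)\ge1/S$ by Lemma 2. By the triangle inequality in $L^2(\mu)$,

$$\sum_{M\in G}\mu_M\big(1-\sqrt{e_M}\big)^2\ge\big(\sqrt{\mu(G)}-\sqrt m\big)^2\ge\frac1{4S}.$$

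Also $R\le1+1/(32SA)$ by (5). So (6) is at most

$$1+\frac1{64SA}-\frac1{8S}\le1-\frac\theta{128SA}.\qquad\square$$

We now put the pieces together.

*Proof of Theorem 1.* (a) Let $K$ be the closed set chosen at the beginning of the life. If the life never ends, then $D>0$ in every round. So $K_h\ne\emptyset$ for every prefix $h$ of the signal sequence, and the sequence lies in $K\subseteq W$.

(b) Let $\mathcal E$ be the event that all $N$ lives end. Applying Lemma 4 to each life in turn gives $E[w_{M^*}^{-1}\mathbf 1_{\mathcal E}]\le1$, where $w_{M^*}$ is the final weight. On $\mathcal E$, Lemma 5 gives

$$w_{M^*}\le\sum_Mw_M\le|\mathcal H|\,e^{-N\theta/(128SA)}.$$

These two inequalities give the bound on $\Pr[\mathcal E]$.

(c) Let $j\ge1$ be the first index with $2^{-j}<\mathrm{val}(M^*)$, so that $2^j\le2/\mathrm{val}(M^*)$. By (b), each call with $i\ge j$ returns with conditional probability at most $1/4$. By (a), a call that does not return contains a successful life. Since $N_i\le129\cdot2^iSA\ln(4|\mathcal H|)$,

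$$E[L]\le\sum_{i\le j}N_i+\sum_{k\ge1}4^{-k}N_{j+k}\le387\cdot2^jSA\ln(4|\mathcal H|)\le\frac{774\,SA\ln(4|\mathcal H|)}{\mathrm{val}(M^*)}.\qquad\square$$

### 4.1 Consequences

The agent can also secure an unknown value with a fixed budget of resets.

**Corollary 1.** *Let $f:C^{\mathbb N}\to[0,1]$ be such that every set $\{f\ge z\}$ is a convex goal. Let $V=\sup\inf E[f]$ be the reset-free value of $M^*$ for an informed agent. For $\epsilon,\delta\in(0,1/2]$, there is a policy that never resets more than*

$$O\big(SA\,\epsilon^{-2}\ln(|\mathcal H|/\delta)\big)$$

*times and, against every opponent, obtains $f\ge V-\epsilon$ with probability at least $1-\delta$.*

*Proof.* Put $\theta=\epsilon/2$ and $N=\lceil128SA\ln(|\mathcal H|/\delta)/\theta\rceil$. Call Learn$(\{f\ge z\},\theta,N)$ for $z=1-\theta,1-2\theta,\dots$ while $z>0$. If all calls return, play arbitrarily without resetting.

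We may assume $V>\epsilon$. Then one of the levels $z$ lies in $[V-2\theta,V-\theta)$. Since $E[f]\le z+\Pr[f\ge z]$, its goal has value at least $V-z>\theta$. By Theorem 1, with probability at least $1-\delta$ some life succeeds at this level or a higher one. □

Consider the multi-stage games of [11], with arbitrary payoffs in $[0,1]$ and $B$ opponent actions. Take as signals the payoffs rounded down to multiples of $\epsilon/2$, and let $f$ be the lower limit of their average. By the Mertens–Neyman theorem [17], $\sup\inf E[f]$ is the uniform value of the rounded game. Corollary 1, applied with accuracy $\epsilon/2$, shows that

$$O\Big(\frac{SA}{\epsilon^2}\Big(SAB\ln\frac{2S}\epsilon+\ln\frac1\delta\Big)\Big)$$

resets in the entire infinite play secure the reset-free long-run safety level up to $\epsilon$, with probability $1-\delta$. The game need not be generic, and no horizon is supplied.

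Goals with finite memory are covered as well, including all $\omega$-regular goals.

**Corollary 2.** *If $W$ is recognized by a deterministic Streett or parity automaton with $Q$ states, then $\mathrm{Price}(\mathcal H,W)\le800\,SQA\ln(4|\mathcal H|)$.*

*Proof.* The agent runs the automaton on the signals of the current life. Include the automaton's state in both the game state and the signal. The values and the size of $\mathcal H$ are unchanged, and the goal becomes convex. □

### 4.2 How far the theorem can be improved

Call $W$ a *Muller goal* if membership depends only on the set of signals that occur infinitely often. Let $W^n$ be the conjunction of $n$ copies of $W$, defined as follows. Its signals are a blank and the pairs $(i,c)$ with $1\le i\le n$. It requires that, for each $i$, the subsequence tagged $i$ be finite or lie in $W$.

**Theorem 2.** *Let $W$ be a Muller goal. If $W$ is convex, then $\mathrm{Price}(\mathcal H,W^n)\le800\,SA\ln(4|\mathcal H|)$ for all $n$ and $\mathcal H$. Otherwise, for every $n$ divisible by 4, there is a class with $S=4$, $A=2n$ and $|\mathcal H|=2^n$ for which $\mathrm{Price}(\mathcal H,W^n)=2^{\Omega(n)}$.*

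*Proof.* If $W$ is convex, then so is $W^n$, as one checks tag by tag. Theorem 1 then applies.

Otherwise there are winning sets of signals $X,Y\subseteq C$ whose union is losing. In the games of Proposition 1, replace each emitted literal $i$ by $(i,c)$ with $c$ uniform in $X$. Replace each emitted $-i$ by $(i,c)$ with $c$ uniform in $Y$. Almost surely, the new sequence is in $W^n$ exactly when the old one is in $W_1$. So the values are still at least $1/n$.

An agent in the old games can perform these replacements itself. Every policy for the new games therefore yields one for the old games, and the lower bound of Proposition 1 carries over. □

Finally, neither factor in Theorem 1 can be dropped. In the next proposition the signal is 1 in a winning sink and 0 elsewhere, and the goal is long-run average 1.

**Proposition 2.** *(a) For odd $S\ge3$ and $A\ge2$, there is a class with $|\mathcal H|\le SA$ and price $\Omega(SA)$.*

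*(b) There are arbitrarily large classes with $A=2$, $S=O(\ln\ln|\mathcal H|)$ and price $\Omega(\ln|\mathcal H|/\ln\ln|\mathcal H|)$.*

*Proof.* (a) The agent walks down a binary tree with $k=(S-1)/2$ leaves. One unknown action at one unknown leaf leads to the winning sink. Every other action at a leaf leads to a trap. The value is 1, and each life tests at most one of the $kA$ possibilities. For a uniformly random possibility, $E[L]\ge kA/2$.

(b) Let $n\ge2$, $r=2^{n-1}$ and $\kappa=(4n)^{-2}$. The agent must pass through states $1,\dots,n$ to reach the winning sink. State $i$ has an unknown $r$-bit number $y_i$, so $|\mathcal H|=2^{nr}$.

In state $i$ the opponent chooses an $r$-bit number $g$. The action *fast* leaves the state at once, and the action *slow* leaves it with probability $\kappa^g$. If $g>y_i$, leaving by *fast* leads onward and leaving by *slow* leads to a trap. If $g\le y_i$, the roles are reversed.

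An informed agent plays *fast* and *slow* in the ratio $\kappa^{y_i+1/2}:1$. For every $g$, the probability of being trapped is then at most $\sqrt\kappa=1/(4n)$ times that of moving onward. So the value is at least $3/4$.

Draw the $y_i$ uniformly and independently. In life $k\le r$, let the opponent use the number $g$ whose bits are the first $k-1$ bits of $y_i$, then a one, then zeros. Then $g\le y_i$ exactly when the $k$-th bit of $y_i$ is one. This bit affects nothing until the agent leaves state $i$ in life $k$, so that departure leads onward with probability $1/2$.

Each of the first $r$ lives therefore succeeds with probability at most $2^{-n}$. Hence $\Pr[L\le r]\le1/2$, and the price is at least $3r/8$. □

## 5 Conclusions

For convex goals, not knowing the game and not seeing the opponent together cost only a polynomial factor in lives. This holds even in games where an informed agent needs doubly exponential time. For Rabin goals the cost can be exponential, and for conjunctions of copies of a Muller goal convexity is the exact dividing line.

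Two questions remain. First, our policy is not computationally efficient, and for a general Borel goal it relies on an existence theorem to choose the closed set $K$. It is open whether, for average payoff or parity goals, an efficient solver for known games can be turned into an efficient learner with few resets. Second, we have shown that the factors $SA$ and $\ln|\mathcal H|$ are each needed, but not that their product is.
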